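# Active Set Algorithms That Release Constraints with Negative Multipliers: Reduction to the Simplex Method and Tight Bounds for Random Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active set algorithms for nondegenerate linear programs that release, at a vertex, any number of constraints with negative multipliers, and then travel through faces to another vertex. Miller's Sequential Projection algorithm is of this type. It was proposed in the hope that leaving the edges avoids the obstacles that face the simplex method. We prove two results to the contrary.

First, suppose that the search direction is a function of the objective, the current point, and the constraints in the active set. Then a shear of the instance forces the algorithm onto the edges. Polynomially many vertex-to-vertex passes therefore suffice if and only if the monotone polynomial Hirsch conjecture holds, and a polynomial algorithm of this type yields a randomized simplex method with polynomial expected running time.

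Second, we allow arbitrary directions, even ones chosen with knowledge of the optimum. We require only that the algorithm recurse on a uniformly random tight constraint after at most $r$ moves from vertices with more than $K$ negative multipliers. With $m$ constraints and $K^3r\le m^{1/2-\varepsilon}$, the worst-case expected number of moves of every such algorithm is $\exp(\Theta(\sqrt{m\log m}))$. For fixed $K$ it is superpolynomial whenever $r=o(m/\log m)$.

**Key words:** Linear Programming, Active Set Method, Polynomial Hirsch Conjecture, Randomized Algorithm, Lower Bound

## 1 Introduction

Throughout, a linear program (LP) is a problem

$$\max\ c^Tx\quad\text{s.t.}\quad Ax\le b \tag{1}$$

with $n$ variables, $m$ constraints, and integer data.

Two obstacles stand in the way of a polynomial simplex method. The standard pivot rules have superpolynomial examples, beginning with that of Klee and Minty [7]. Moreover, it is not known whether an improving edge path of polynomial length always exists; this is the *monotone polynomial Hirsch conjecture*. Neither obstacle applies to LP itself, which is now known to be solvable in strongly polynomial time (see [9] for the algorithm of OpenAI and a faster version). The diameter obstacle also disappears if edges are replaced by circuits [14].

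It is natural to ask whether an ordinary active set algorithm can escape these obstacles by releasing many constraints at once. Miller [12] proposed such an algorithm, Sequential Projection (SP). Its randomized version, RSP, recurses on a random facet whenever more than $K$ multipliers are negative. Theorems 9 and 10 of [12] assert an expected running time of $n^{O(\log n)}$ for $m=O(n)$. The gain over the simplex method is attributed there to the freedom to leave the edges.

In this paper we determine what that freedom is worth on nondegenerate problems, for algorithms that release constraints only at vertices and only if their multipliers are negative.

- If the direction depends only on the objective, the current point and the active constraints, it is worth nothing in the worst case. The best possible number of passes *equals* the best possible number of pivots (Theorem 2).
- With arbitrary directions, it does not rescue recursion on random facets. For $K^3r\le m^{1/2-\varepsilon}$ the worst-case expected number of moves is $\exp(\Theta(\sqrt{m\log m}))$, however the moves are chosen (Theorem 5). This refutes the bound asserted for RSP, when its recursive calls inherit the active set.

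The closest precedents for the first result are due to Disser and Mosis [3], who show that Wolfe's minimum norm point method can simulate the simplex method, and to Black [2], who uses linear transformations to control families of pivot rules. An exponential example for one method that leaves the edges appears in [13].

Recursion on random facets is due to Kalai [6] and to Matoušek, Sharir and Welzl [11], and our upper bound is their analysis. Matoušek [10] showed that it is essentially tight for abstract problems. For actual LPs, the best published lower bound that we know is $2^{\tilde\Omega(m^{1/3})}$, due to Friedmann, Hansen and Zwick [4]. It concerns the Random-Facet rule, which has no choice of moves. Lower bounds that hold for every choice of moves are known for maximizing convex nonlinear objectives [1].

Section 2 states our assumptions. Section 3 treats SP and its relatives, and Section 4 treats randomization. Section 5 carries the lower bounds over to quadratic programming.

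## 2 Background theory and assumptions

Let $P=\{x:Ax\le b\}$. For a set $\mathcal F$ of constraints, let $P_{\mathcal F}$ be the face on which they are all tight. We call an LP *nondegenerate* if it satisfies the following assumptions.

**Assumption 1 (Finite optimum)** $P$ is full dimensional and has a vertex, and $c^Tx$ is bounded above on $P$.

**Assumption 2 (Primal nondegeneracy)** At each vertex $v$, the set $B(v)$ of tight constraints has exactly $n$ members.

**Assumption 3 (Dual nondegeneracy)** At each vertex $v$, the multipliers $\mu_i$ defined by $c^T=\sum_{i\in B(v)}\mu_iA_i$ are nonzero.

We write $\mathcal A^+(v)$ and $\mathcal A^-(v)$ for the constraints with positive and negative multipliers. The edge that leaves constraint $i$ is improving exactly when $i\in\mathcal A^-(v)$. A vertex $v\in P_{\mathcal F}$ is the unique optimum of $P_{\mathcal F}$ exactly when $\mathcal A^-(v)\subseteq\mathcal F$.

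## 3 Sequential Projection and its relatives

### 3.1 The framework of the algorithms

**Definition 1.** A *local direction rule* is any function that receives $c$, a point $x$, and a set $W$ of constraints tight at $x$ with their data $(A_W,b_W)$. It returns a vector $d$ with $A_Wd=0$ and $c^Td=1$, whenever one exists.

**Algorithm 1 (A pass from a nonoptimal vertex $v$)**

1. Choose a nonempty set $D\subseteq\mathcal A^-(v)$. Set $W=B(v)\setminus D$ and $x=v$.
2. While $|W|<n$: obtain $d$ from the rule, move $x$ along $d$ as far as feasibility allows, and add one blocking constraint to $W$.

Steps may have length zero. The choice of $D$ and the breaking of ties may use any information about the instance. A pass with $|D|=1$ is a simplex pivot.

The *projection rule* takes $d$ proportional to the orthogonal projection of $c$ onto $\ker A_W$. SP uses this rule with $D=\mathcal A^-(v)$. Steepest ascent within $\ker A_W$ for any other fixed norm is also local.

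### 3.2 Key theorem

For $u,u'\in c^\perp$, define the shear $T(x)=x+(c^Tx)u+u'$. It preserves the objective, and $T(P)$ is described by

$$\tilde A_i=A_i-(A_iu)c^T,\qquad \tilde b_i=b_i+A_iu'. \tag{2}$$

The sheared LP has the same faces and the same multipliers as the original.

**Theorem 1.** Fix a local direction rule and a nondegenerate LP. In polynomial time one can sample integer vectors $u,u'\in c^\perp$ such that, with probability at least $1-2^{-m}$, every pass from every vertex of the sheared LP traverses exactly one improving edge. For the projection rule, suitable $u,u'$ can be computed deterministically in strongly polynomial time.

**Proof:** Let $H$ be the product of the numbers $1+\|\text{row}\|_1$ over the rows of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$. It bounds every subdeterminant of this matrix. Put $N=8^{m+1}nH^4$. We may assume $n\ge2$ and $c_n\neq0$. With unit vectors $\mathbf e_k$, the vectors $f_k=c_n\mathbf e_k-c_k\mathbf e_n$, $k<n$, form a basis of $c^\perp$. Choose the $2n-2$ coordinates of $(u,u')$ in this basis independently and uniformly from $\{1,\dots,N\}$.

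Fix a vertex $v$ and a set $W$ with $\mathcal A^+(v)\subseteq W\subseteq B(v)$ and $|W|\le n-2$. For $i\in B(v)\setminus W$, let $e^i$ be the direction of the edge of $P$ that leaves $i$, scaled so that $c^Te^i=1$. Let $\Sigma$ be the convex hull of these vectors. Let $d$ be the direction returned for $W$ at $T(v)$ in the sheared LP. Since $\tilde A_id=A_i(d-u)$, this direction is feasible if and only if $d-u\in\Sigma$. We bound the probability of that event.

Take distinct $i,j\in B(v)\setminus W$. Let $\delta=\det A_{B(v)}$, and let $\delta_i$ be the determinant obtained by replacing row $i$ with $c^T$. By Cramer's rule,

$$g_0=2\delta\delta_i\delta_j(e^i-e^j)\quad\text{and}\quad(c^Tv)g_0$$

are integer vectors with entries of absolute value at most $4H^3$. Also $g_0\ne0$, $A_Wg_0=0$ and $c^Tg_0=0$. With $g=c_ng_0$, consider the translation

$$(u,u')\mapsto\big(u+g,\ u'-(c^Tv)g\big).$$

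In our coordinates it adds a nonzero integer vector $\Delta$ with $\|\Delta\|_1\le8nH^3$.

The translation changes none of $\tilde A_W$, $\tilde b_W$ and $T(v)$, so it does not change $d$. It does change the coefficient of $e^i$ in $d-u$ by at least 2. Hence each coset of $\mathbb Z\Delta$ contains at most one point with $d-u\in\Sigma$.

Every coset that meets the box $\{1,\dots,N\}^{2n-2}$ has a last point in it, and such points form at most a fraction $\|\Delta\|_1/N$ of the box. The event therefore has probability at most $8^{-m}$. There are at most $4^m$ pairs $(v,W)$, so with probability at least $1-2^{-m}$ all their directions are infeasible.

In that case, as long as $|W|\le n-2$, a pass takes a step of length zero. By Assumption 2, the constraint it adds is one that it has just released. When $|W|=n-1$ it follows the remaining edge, which is improving.

For the projection rule take $u'=0$ and $u=(c^Tc)z-(c^Tz)c$, where $z=(N,N^2,\dots,N^n)$. Since $g_0\in\ker\tilde A_W$ and $c^Tg_0=0$, we have $g_0^Td=0$. Thus $|g_0^T(d-u)|\ge|g_0^Tz|\ge N/2$, whereas $|g_0^Tp|\le4nH^4<N/2$ for all $p\in\Sigma$. So $d-u\notin\Sigma$. □

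### 3.3 Complexity

Consider all nondegenerate LPs with $n$ variables and $m$ constraints, and all starting vertices. Let $\lambda(m,n)$ be the largest length of a shortest improving edge path to the optimum. The monotone polynomial Hirsch conjecture says that $\lambda$ is polynomially bounded.

**Theorem 2.** Fix a local direction rule, and consider nondegenerate LPs.

1. The worst case of the least number of passes needed to reach the optimum is exactly $\lambda(m,n)$.
2. If an algorithm built from passes always needs at most $f(m,n)$ of them in expectation, then a randomized simplex method needs at most $2f(m,n)$ pivots in expectation. If the former runs in expected polynomial time, so does the latter.
3. For the projection rule, a strongly polynomial algorithm built from passes exists if and only if a strongly polynomial simplex method exists.

**Proof:** Every pivot is a pass. Theorem 1 gives, for each LP, an isomorphic LP on which every pass is a pivot. This proves statements 1 and 3.

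For statement 2, run the algorithm on a random shear and copy each pass to $P$. If a pass fails to follow an edge, discard it and restart from the current vertex with a new shear. The expected number of runs is at most 2. □

Thus any bound in $m$ and $n$ for SP or RSP is also a bound for a simplex method.

## 4 Randomizing the algorithm

### 4.1 The framework of the algorithms

We now drop all restrictions on directions.

**Definition 2.** Let $v$ be a nonoptimal vertex of $P_{\mathcal F}$. A *move* goes to any other vertex at which all constraints of $\mathcal F\cup\mathcal A^+(v)$ are tight. The move is *large* if $|\mathcal A^-(v)\setminus\mathcal F|>K$.

Every move improves the objective. A single move may jump to the optimum of the whole face spanned by the improving edges of $P_{\mathcal F}$ at $v$.

**Algorithm 2 (Solve$(\mathcal F,v)$)**

While $v$ is not optimal for $P_{\mathcal F}$, do one of the following:

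- *Move.* Replace $v$ by the end of a move.
- *Draw.* Choose $i\in B(v)\setminus\mathcal F$ uniformly at random and set $v=\text{Solve}(\mathcal F\cup\{i\},v)$.

Return $v$.

We call $\mathcal F$ the *fixed set*; initially it is empty.

**Definition 3.** Let $K,r\ge1$ be integers. A *$(K,r)$-algorithm* is an implementation of Algorithm 2 with two properties. After a recursive call returns, the next action, if any, is a move. No call makes more than $r$ large moves without drawing in between. All other decisions may depend on the entire instance and on the past.

Random-Facet is a $(1,1)$-algorithm that never makes a large move. The description of RSP in [12] does not specify the active set with which a recursive call begins. We let the call inherit the constraints with positive multipliers, as the other passes from vertices do. Only the first pass of a call can then be large, so RSP with threshold $K$ is a $(K,1)$-algorithm.

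**Theorem 3.** On a nondegenerate LP, every $(K,r)$-algorithm makes at most $\big((m+1)^K+2r\big)\exp(O(\sqrt{m\log m}))$ moves in expectation.

**Proof:** Within a call, a vertex $v$ is determined by $\mathcal A^-(v)\setminus\mathcal F$. So each call makes at most $(m+1)^K$ moves that are not large. The number of large moves is at most $2r$ times the number of calls. It remains to count draws, which we do as in [6, 11].

Call a constraint outside $\mathcal F$ *live* if it is tight at some vertex of $P_{\mathcal F}$ at least as good as the current one. Let $G(d,k)$ be the worst-case expected number of remaining draws of a call, including nested ones, when $d=n-|\mathcal F|$ and at most $d+k$ constraints are live.

Order the $d$ candidates for a draw by the optimal values of their facets. If the $j$th lowest is drawn, then the first $j$ are no longer live after the return and the next move. Hence

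$$G(d,k)\le1+G(d-1,k)+\frac1d\sum_{j=1}^{\min(d,k)}G(d,k-j).$$

Also $G(d,k)\le(m+1)^d$, since a call itself draws at most $m$ times.

Let $\alpha=\sqrt{(\ln m)/m}$ and $d_0=\lceil2/\alpha\rceil$. Put $C_d=(m+1)^{d_0}$ for $d\le d_0$, and $C_d=(1+C_{d-1})/(1-\frac1{\alpha d})$ for $d>d_0$. Induction gives $G(d,k)\le C_d(1+\alpha)^k$. Finally, $C_n\le((m+1)^{d_0}+n)\,n^{2/\alpha}$, which proves the bound. □

The rest of this section proves a matching lower bound.

**Theorem 4.** Let $K,r,\Lambda\ge1$, $s\ge700K$ and $t\ge100Ke^\Lambda$ be integers. There is a nondegenerate LP with

$$n=\Theta(K\Lambda st),\qquad m=O(\Lambda s^2+Kr\Lambda n),$$

and data of polynomial length, together with a starting vertex, on which every $(K,r)$-algorithm makes at least $(4/3)^{\Lambda s-1}$ moves in expectation.

### 4.2 The construction

The instance keeps two large groups of constraints tight. Drawing one constraint from each group creates two subproblems of the same kind, one level further on. Long polygonal chains prevent any sequence of moves from releasing the groups before they are drawn. The constraints that run this mechanism are duplicated so that draws do not disable them. Duplication, and the counting of paths in the recursion tree, are ideas from [4].

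Let $L=\Lambda s-1$ and $R=\lceil700rn/s\rceil$. The final number $n$ of variables will not depend on $R$. We first define a *base program*.

**Switches.** For each *level* $\ell\in\{0,\dots,L\}$ and *type* $g\in\{1,2\}$ there is a switch with its own variables $x,y_0,\eta_0,\dots,y_K,\eta_K,z$. For $0\le j\le K$ its constraints are

$$x\ge0,\qquad y_j\ge x,\qquad z\le1,\qquad z\le2y_0, \tag{3}$$

$$\eta_j\ge2kRy_j-k^2\qquad(k=0,\dots,R). \tag{4}$$

We call $y_j\ge x$ a *link*, and the constraints (4) *brakes*. Brake $k$ can be tight only if $k$ is a member of $\{0,\dots,R\}$ nearest to $Ry_j$. We add subscripts $\ell g$ when needed, and put $Z_\ell=z_{\ell1}+z_{\ell2}$ and $Z_{-1}=0$.

**Pointer.** Let $\pi(\ell,h)=4\ell+2h-1$ for $h\in\{1,2\}$. There is one variable $\tau$, and for all $\ell$ and $g$ we require

$$\tau\ge\pi(\ell+1,1)\,z_{\ell g},\qquad\tau\ge\pi(\ell+1,2)\,(Z_\ell-1). \tag{5}$$

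**Tokens.** Divide the levels into $\Lambda$ blocks of $s$ consecutive levels. Each block has $4s$ tokens of each type. A token has its own variables $a,q,w$ and the constraints

$$a\ge q-\tau,\qquad a\ge\tau-q. \tag{6}$$

A token of type $g$, in the block that begins at level $\ell_0$, also has a *line* $k$ for each $k=4\ell_0,\dots,4(\ell_0+s)$:

$$w\ge\begin{cases}2kq-k^2,&k\text{ even},\\2kq-k^2-1+\gamma/4,&k=\pi(\ell,h),\end{cases}\qquad\text{where }\gamma=x_{\ell g}+2(Z_{\ell-1}-h)+1. \tag{7}$$

The odd line $k=\pi(\ell,h)$ *belongs to* switch $(\ell,g)$. Lines $k-1$ and $k+1$ of the same token are its *guards*. Its right-hand side exceeds theirs by $\gamma/4\pm2(q-k)$. Therefore

$$\text{an odd line }k\text{ can be tight only if }|q-k|\le\gamma/8. \tag{8}$$

**Objective.** Order the variables as follows: the switches by increasing level, then $\tau$, then the tokens, each with its variables in the order listed. We optimize lexicographically, maximizing each $z$ and minimizing everything else. A direction is thus improving if the first variable it changes becomes better. In a recession direction the first variable to change becomes worse, so the program has a vertex and is bounded. It clearly has interior points.

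**Copies.** We call the following constraints *protected*: (3), (5), (6), the brakes $0$ and $R$, and the first and last line of each token. There are $\Pi=(6K+47)(L+1)$ of them. Replace each protected constraint, written as $\sigma\ge0$, by the $t$ *copies*

$$u_1\ge0,\ \dots,\ u_{t-1}\ge0,\qquad\sigma-u_1-\dots-u_{t-1}\ge0,$$

with new variables that are minimized last. This is the iterated wedge of Klee and Walkup [8].

Finally, express the lexicographic objective by weights $\epsilon,\epsilon^2,\dots$, relax the $i$th right-hand side by $\epsilon^i$, and clear denominators. By Cramer's rule, some $\epsilon$ of polynomial length makes the LP nondegenerate, gives every edge its lexicographic orientation, and makes every feasible basis feasible for the unrelaxed system as well.

The base program has $n_0=(4K+32)(L+1)+1$ variables, so $n=n_0+\Pi(t-1)$. There are $O(KLR)$ brakes, $O(\Lambda s^2)$ lines, and at most $2n$ copies. This gives the sizes in Theorem 4.

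### 4.3 Key lemmas

The *core* of a vertex $v$ consists of the unprotected members of $B(v)$ and the protected constraints all of whose copies lie in $B(v)$. A fixed set is *intact* if it omits at least $K+1$ copies of each protected constraint.

**Lemma 1.** The core of $v$ is a feasible basis of the base program. Let $\xi(v)$ be its point.

1. The multiplier of a core constraint in the base program has the same sign as its multiplier, or that of each of its copies, at $v$.
2. If $\mathcal F$ is intact and $v$ is optimal for $P_{\mathcal F}$, then $\xi(v)$ is the best point of the base program at which the unprotected members of $\mathcal F$ are tight.
3. A move keeps in the core every constraint with a positive multiplier, and it does not make $\xi$ worse.

**Proof:** The $t-1$ new variables of a protected constraint occur only in its copies, so a basis contains at least $t-1$ of the copies. Any $t-1$ tight copies merely determine these variables, while all $t$ also impose $\sigma=0$. Hence the core is a feasible basis.

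Leaving one copy of a core constraint moves $\xi$ along the edge that leaves this constraint. Since the base variables come first, statement 1 follows. Statement 2 holds because an unfixed copy can absorb all of the slack $\sigma$. Statement 3 follows from statement 1, since the new point differs from the old one by a nonnegative combination of improving edge directions. □

**Definition 4.** A *configuration* is a set $S$ of odd lines, called *pins*, that lie on distinct tokens and belong to distinct switches, and such that a pin numbered $\pi(\ell,h)$ has exactly $h-1$ pins at level $\ell-1$ in $S$. A fixed set *has configuration* $S$ if it is intact and its unprotected members are the pins of $S$ and possibly some of their guards.

**Lemma 2.** Let $S$ be a nonempty configuration whose highest level is $\ell$, with $h$ pins at that level. Among the points of the base program at which the pins are tight, the best one is as follows.

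- A switch without a pin has $x=y_j=z=0$. Its tight constraints are $x\ge0$, the links, the brakes $0$, and $z\le2y_0$.
- A switch with a pin has $x=y_j=z=1$. Its tight constraints are the links, the brakes $R$, and $z\le1$.
- The pointer is $\tau=\pi(\ell+1,h)$, and exactly one constraint (5) is tight.
- A token with pin $k$ has $q=k$. Its tight constraints are the pin, the two guards, and $a\ge\tau-q$.
- Every other token has $q=\tau$. Its tight constraints are both of (6) and one line. This is line $\tau$ if its block contains level $\ell+1$, and its first or last line otherwise.

These $n_0$ constraints form a basis, and those outside $S$ have positive multipliers.

**Proof:** We go through the variables in order, assuming that the earlier ones have the stated values. For a switch with a pin we then have $\gamma=x-1$, so (8) forces $x\ge1$. For other switches $x\ge0$. Constraints (3)–(5) now give the stated best values of $y_j$, $\eta_j$, $z$ and $\tau$.

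A pinned token has $\gamma=0$, so (8) forces $q=k$, and $k<\tau$. Every other token attains $a=0$, which forces $q=\tau$.

It remains to check the lines. All values of $\gamma$ are at most 4, so the right-hand side of line $k'$ is at most $q^2-(q-k')^2$, with equality for even $k'$. Suppose that $q=k$ is one of the token's odd lines. Then line $k$ has right-hand side $k^2-1+\gamma/4$, its guards have $k^2-1$, and all other lines have at most $k^2-4$. Here $\gamma=0$ for a pin and $\gamma=1$ for line $\tau$. If $q$ is outside the token's range, only the nearer end line is tight.

So the point is feasible and optimal, with the listed tight constraints. It is a nondegenerate vertex, and optimality gives the signs. □

Guards are tight at this point, so fixing them does not change it. The next lemma controls every possible sequence of moves after a pin is released.

Let $\mathcal F$ have configuration $S$. Let $S\cup\{e\}$ be a configuration, where $e\notin S$ lies at its highest level $\ell$. Let $v$ be the optimum of $P_{\mathcal F\cup\{e\}}$, whose core is given by Lemmas 1 and 2.

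Call the variables $x,y_j,\eta_j$ of the switch of $e$, and the three variables of the token of $e$, *loose*. All other base variables are *frozen*, including the $z$ of that switch. Let $\Phi$ be the core of $v$ without the $2K+2$ links and brakes of that switch and the four constraints of that token. The constraints of $\Phi$ involve only frozen variables and are equal to them in number, so they determine them.

Call a fixed set *admissible* if it contains $\mathcal F$, is intact, and has all its unprotected members in $\Phi$.

**Lemma 3.** The vertex $v$ is not optimal for $P_{\mathcal F}$. Starting at $v$, make one move with fixed set $\mathcal F$, and then any moves with admissible fixed sets. After $i$ moves, where $1\le i<R/2$:

1. the core contains $\Phi$;
2. at most $2K+5$ unprotected core constraints lie outside $\Phi$;
3. more than $K$ constraints outside any admissible fixed set have negative multipliers.

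**Proof:** In this proof $x,y_j,\eta_j,q$ denote the loose variables.

*The first move.* Leaving $e$ at $v$ keeps the frozen variables constant and decreases $x$. So $e$ has a negative multiplier, and it is the only such constraint outside $\mathcal F$. The first move follows this edge. It ends with $x<1$, because $\xi(v)$ is nondegenerate. The brakes $R$ are still tight, so $y_j\ge1-1/R$.

Now let $f\in\Phi\setminus S$. Its multiplier at $\xi(v)$ is positive by Lemma 2. Along the edge leaving $f$, a loose variable changes only if an earlier frozen variable does, through $Z_{\ell-1}$ or $\tau$. Hence:

$(*)$ If $f$ is left while the rest of $\Phi$ stays tight, the first frozen variable to change becomes worse.

We prove by induction that after $i<R/2$ moves the core contains $\Phi$, that $0\le x<1$, and that $y_j\ge1-i/R>1/2$ for all $j$. Assume this for some $i\ge1$.

*The structure of the core.* A core constraint outside $\Phi$ must involve a loose variable. The constraint $z\le2y_0$ is slack. Lines of other tokens that involve $x$ were slack at $\xi(v)$, and they remain slack because $x$ has decreased. This leaves $x\ge0$, the links and brakes of the loose switch, and the constraints of the loose token.

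The token has at least three constraints in the core. Suppose that it has four. By linear independence one of them involves $x$, so it is an odd line $k$ at level $\ell$. By (8), $|q-k|\le1/2$. Thus $q\ne\tau$, at most one constraint (6) is tight, and the only other lines that can be tight are the guards of $k$. Both guards must then be tight, which means $\gamma=0$. But $\gamma$ is $x$ plus an odd integer, and $0\le x<1$. This is a contradiction.

So the token has exactly three core constraints. The other $2K+3$ core constraints outside $\Phi$ involve only $x,y_j,\eta_j$, and determine them. Each pair $(y_j,\eta_j)$ accounts for two or three of these, of which one or two are brakes. Statement 2 follows.

*Negative multipliers.* If $x\ge0$ is not in the core, then some pair $j$ has its link and two brakes in the core. Leaving that link keeps $y_j$ constant and decreases $x$. So all copies of the link have negative multipliers, and at least $K+1$ of them are unfixed.

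If $x\ge0$ is in the core, then all links are slack, and each of the $K+1$ pairs has two consecutive brakes in the core. Leaving the higher brake decreases $y_j$, which is improving. That brake, or one of its copies, is unfixed. Statement 3 follows in both cases.

*The next move.* Consider the edge that leaves $f\in\Phi\setminus S$. The variables $x,y_j,\eta_j$ are constant on it, and the loose token changes only if an earlier frozen variable does. By $(*)$, $f$ has a positive multiplier. Since $S$ is fixed, all of $\Phi$ stays in the core. The frozen variables are therefore unchanged, and by Lemma 1 the first loose variable $x$ does not increase.

Increasing $\eta_j$ alone makes the objective worse and leaves only the brakes of pair $j$. One of these therefore has a positive multiplier and stays tight. If it is brake $R$, then $y_j\ge1-1/(2R)$ after the move. Otherwise $y_j$ changes by at most $1/R$. This completes the induction. □

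### 4.4 Expected worst-case complexity

**Proof of Theorem 4:** A *stage of level $\ell$* is the moment at which a recursive call with fixed set $\mathcal F\cup\{e\}$ returns to a call with fixed set $\mathcal F$, where $\mathcal F,e,\ell$ are as in Lemma 3. A move follows. Its *descent* is the execution from there until the next return; each draw in the descent opens a nested call.

For the root, take $\mathcal F=\emptyset$ and let $e$ be line 1 of a token in the first block. The face $P_{\{e\}}$ is nonempty, because the point of Lemma 2 is nondegenerate. We start the algorithm at the vertex reached by the first move of Lemma 3, and regard this as a stage of level 0 whose first move has been made.

*The tree of stages.* In a stage of level $\ell<L$, call the lines $\tau$ of the unpinned tokens *exposed*. They lie in $\Phi$. Their number is between $3s$ and $4s$ for each type, since a block has at most $s$ pins of each type. While Lemma 3 applies, a draw selects a copy, a guard of a pin of $S$, an exposed line, or an unprotected constraint outside $\Phi$. We call a draw of the last kind *bad*.

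Let $J=300n/s+2$, so that $1+rJ<R/2$. Suppose that so far the descent has made fewer than $J$ draws, none of them bad, and that its fixed set is intact. By statement 3 of Lemma 3, the current call cannot return, and every move after the first is large. So another draw comes within $r$ moves, and Lemma 3 still applies at that draw.

For $j=1,2$, say that the stage *has a $j$th child* if these conditions last until a $j$th exposed line $e_j$ is drawn. For $j=2$ we also require $e_1$ and $e_2$ to have different types.

The exposed lines are numbered $\pi(\ell+1,h)$, where $S\cup\{e\}$ has $h$ pins at level $\ell$. Thus $S$ has $h-1$ pins there. It follows that $S\cup\{e_1\}$ and, for a second child, $S\cup\{e_1,e_2\}$ are configurations. The return of the call opened by $e_j$ is therefore a stage of level $\ell+1$, whatever happens inside that call. This stage is the child.

Descents of different stages are disjoint, so different paths in this tree give different stages. Each stage of level $L$ is followed by its own move. It suffices to bound, for each word $\omega\in\{1,2\}^L$, the probability that the path $\omega$ exists.

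*The probability of a path.* Fix $\omega$. For each level $\ell<L$, give every constraint an independent Poisson clock of rate one. In the descent at level $\ell$ of the path, until the required exposed line is drawn, let each draw be the next eligible constraint whose clock rings. By memorylessness these draws are uniform. All other draws use independent randomness. Call a constraint *early* at level $\ell$ if its clock rings before time $1/s$.

Let $E$ be the event that at most $200n/s$ copies are early at each level, and that every protected constraint has at least $K+1$ copies that are never early.

By Markov's inequality, the first condition holds at a given level with probability at least $0.99$. The number of never-early copies of a given constraint is binomial with mean $te^{-L/s}\ge100K$. By Chernoff's bound it is at most $K$ with probability at most $e^{-12K}$. All these conditions are decreasing events in independent Bernoulli variables, and such events are positively correlated by Harris's inequality [5]. Since $\Pi\le106KL$,

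$$\Pr[E]\ge0.99^L(1-e^{-12K})^{106KL}\ge0.99^{2L}.$$

Condition on clocks of the copies that satisfy $E$, and on the execution up to the stage of level $\ell$ on the path. The clocks of the unprotected constraints for this level are still fresh. Three things can go wrong.

- Fewer than two exposed lines are early. This has probability at most $e^{-6}\big(1+6s(e^{1/s}-1)\big)<0.02$.
- More than $100n/s$ guards of pins are early. There are at most $n$ such guards, so this has probability at most $0.01$.
- A bad draw occurs before time $1/s$ while Lemma 3 applies. This has probability at most $(2K+5)/s\le0.01$.

If none of these occurs, the required exposed lines are drawn within $J$ draws, with no bad draw and with an intact fixed set. They are drawn in the order of their first rings. If there are $N_1$ and $N_2$ exposed lines of the two types, the first two differ in type with probability at least

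$$\frac{2N_1N_2}{(N_1+N_2)^2}\ge\frac{24}{49}.$$

So the conditional probability of a first child is at least $0.96$, and that of a second child is at least $0.44$. Summing over $\omega$, the expected number of stages of level $L$ is at least

$$0.99^{2L}(0.96+0.44)^L\ge(4/3)^L.\qquad\square$$

**Theorem 5.** The following hold for every $(K,r)$-algorithm on nondegenerate LPs.

1. Fix $\varepsilon>0$. If $K^3r\le m^{1/2-\varepsilon}$, the worst-case expected number of moves on LPs with at most $m$ constraints is $\exp(\Theta(\sqrt{m\log m}))$.
2. For fixed $K$ and any $r$, there are LPs with $m=O(n^2+rn)$ that require $2^{\Omega(n)}$ expected moves. In particular, the worst case is superpolynomial in $m$ whenever $r=o(m/\log m)$.
3. For fixed $K$ and $r$, there are LPs with $m=O(n)$ that require $2^{\Omega(\sqrt n)}$ expected moves.

**Proof:** For statement 1, take $\Lambda=\lfloor\frac\varepsilon2\ln m\rfloor$, $t=\lceil100Ke^\Lambda\rceil$ and $s=\lfloor\kappa\sqrt{m/\Lambda}\rfloor$, with a small constant $\kappa$. Then

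$$Kr\Lambda n=O(K^3r\Lambda^2se^\Lambda)=o(m),$$

so Theorem 4 uses at most $m$ constraints, while $\Lambda s=\Omega(\sqrt{m\log m})$. Theorem 3 gives the upper bound.

For statement 2, take $\Lambda=1$ and $t=300K$, so that $n=\Theta(s)$. With $m$ constraints available we can take $s=\Theta(\min\{\sqrt m,m/r\})$. For statement 3, take $\Lambda=1$ and $t=s$. □

Statement 2 cannot be extended to every polynomial $r$ without disproving the monotone polynomial Hirsch conjecture. Indeed, if $r\ge\lambda(m,n)$, a $(K,r)$-algorithm can follow a shortest improving path and never draw.

Statement 3 contradicts the bound $n^{O(\log n)}$ asserted for RSP. That algorithm starts at an interior point, but this makes no difference, as we now check.

Let $\sigma_1,\dots,\sigma_n$ be the slacks of the constraints tight at our starting vertex, where the first has a positive multiplier. Use as coordinates $\sigma_1-C\sum_{k\ge2}\sigma_k$ and $\sigma_2,\dots,\sigma_n$. For large $C$, all objective coefficients are then negative. From a point with $0<\sigma_n\ll\dots\ll\sigma_1\ll1$, the initial projections meet these constraints in the order $n,\dots,1$ and end at our vertex. Theorem 4 is unaffected by the change of coordinates.

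## 5 Quadratic programming

Miller [12] extends RSP to concave quadratic objectives, under the name RQSP. A pass now moves toward the maximizer on the affine space of the active set, adding blocking constraints until that maximizer is feasible. We again let recursive calls inherit the active set.

**Corollary 1.** The lower bounds of Theorem 5 with $r=1$ hold for RQSP, started at a vertex, on strictly concave quadratic programs.

**Proof:** Take an instance of Theorem 4 with starting vertex $v_0$, and maximize $c^Tx-\beta\|x\|^2$. For small $\beta>0$, all iterates lie in $\{x\in P:c^Tx\ge c^Tv_0-1\}$. This set is bounded,, because the LP has a unique optimum.

By Assumption 3, $c$ is not spanned by fewer than $n$ constraints tight at a feasible point. For small $\beta$ the same holds for the gradient $c-2\beta x$ on this bounded set, and the multipliers at vertices keep their signs. Hence every pass ends at a vertex and is a move of the LP. So RQSP acts as a $(K,1)$-algorithm. □

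## 6 Conclusion

On nondegenerate LPs, releasing many constraints with negative multipliers gives no worst-case advantage over pivoting when directions are local. With frequent recursion on random facets, it leaves the exponent at $\Theta(\sqrt{m\log m})$ even when directions are arbitrary.

Two cases remain open. Our theorems do not cover algorithms that can leave a vertex along a face that releases a constraint with a positive multiplier, as can happen in Rosen's gradient projection method [15]. Nor have we determined whether polynomially many arbitrary moves, with no draws, always suffice.
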